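# One Vertex at a Time: Short Proofs of the CoralTDA and PrunIT Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistent homology is expensive to compute on large networks, so it is useful to know which vertices can be discarded in advance. The CoralTDA theorem of Akcora, Kantarcioglu, Gel and Coskunuzer says that, in dimensions $k$ and above, a graph and its $(k+1)$-core have the same persistence diagrams.

We prove this theorem in a few lines from the definition of the boundary map. The proof shows that deleting one vertex of degree at most $j$ changes neither the $j$-cycles nor the $j$-boundaries, for $j\ge1$. We also derive the companion PrunIT theorems from one chain identity, without homotopies. Finally, combining vertex deletion with an argument of Kahle, we replace the $(k+1)$-core by the $2k$-core for $k\geq1$, which is optimal.

## 1 Introduction

Topological data analysis describes a network through the components, loops and cavities that appear and disappear as the network is assembled. Persistent homology records these events in persistence diagrams [6]. The computation runs over the cliques of the network, which can far outnumber its vertices. Akcora et al. [1] address this cost with two reductions that shrink the graph and keep the diagrams exact. This paper gives simpler proofs of both.

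**CoralTDA.** The main theorem of [1] is the equality $PD_j(\mathcal G,f)=PD_j(\mathcal G^{k+1},f)$ for $j\ge k$, where $\mathcal G^{k+1}$ is the $(k+1)$-core. The original proof fixes a cycle and follows all its vertices through the construction of the core. We fix the vertex being deleted. It lies in at most one $j$-simplex, so there is only one coefficient to check (Lemma 1 and Theorem 2).

**PrunIT.** The second reduction removes a dominated vertex. The original proof uses a deformation retraction and the homotopy invariance of homology. We subtract one explicit boundary (Lemma 7 and Theorems 8 and 9).

**The contributions of this paper are:**

- A proof of CoralTDA that uses no structure theory of cycles, no exact sequences and no homotopy theory. It consists of Lemma 1 and Appendix A.1.
- A direct algebraic proof of PrunIT for sublevel and power filtrations.
- A self-contained proof that the $2k$-core suffices. The other proofs do not depend on it.

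## 2 Related Work

Two lines of work are relevant. The first concerns *vertices of low degree*. The closest work is [1, Appendix C.1], which contains the only written proof of CoralTDA known to us. Both that proof and ours use the fact that a simplex cannot occur in a cycle if one of its faces has nothing to cancel against. This is the classical free-face argument behind Whitehead's collapses [12]; see [2] for its use in random complexes. Kahle [8, Section 5] showed that a nontrivial $k$-cycle with minimal vertex support in a clique complex has minimum degree at least $2k$. Malen [9] proved a corresponding collapsibility criterion. The bound in Theorem 5 and its induction through neighborhoods are Kahle's ideas, and we claim no priority for them.

The second line concerns *local deletion rules*. Removing a dominated vertex is known to preserve the homotopy type [3, 5] and the distances between the remaining vertices [7]. Boissonnat and Pritam [4] applied such removals to persistent homology. More recently, Pritam [11] studied local homological certificates for trimming filtrations. Our tool for dominated vertices is the textbook cone formula [10, §8], which Kahle also uses to move a cycle off a vertex [8, Lemma 5.2].

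## 3 Persistent Homology

All graphs are finite and simple. Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph, let $f:\mathcal V\to\mathbb R$ be a function, and fix thresholds $\alpha_0<\dots<\alpha_m$. For a subgraph $\mathcal H$ of $\mathcal G$, let $\mathcal H_i$ be the subgraph of $\mathcal H$ induced by its vertices with $f\le\alpha_i$. As in [1], the values of $f$ and the thresholds stay fixed when vertices are deleted. Thus
$$(\mathcal H-u)_i=\mathcal H_i-u,$$
where deleting an absent vertex does nothing. We write $N(u)$ for the set consisting of $u$ and its neighbors in the graph under discussion.

The $j$-simplices of the *clique complex* $\widehat{\mathcal H}$ are the cliques of $\mathcal H$ with $j+1$ vertices. Let $C_j(\mathcal H)$ be the space of oriented $j$-chains over a fixed field, with
$$\partial[v_0,\dots,v_j]=\sum_{r=0}^j(-1)^r[v_0,\dots,v_{r-1},v_{r+1},\dots,v_j].$$
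The cycles are $Z_j=\{z\in C_j:\partial z=0\}$ for $j\ge1$, and $Z_0=C_0$. The boundaries are $B_j=\partial C_{j+1}$, and the homology is $H_j=Z_j/B_j$. A chain *avoids* $u$ if no simplex with nonzero coefficient contains $u$. The chains of $\mathcal H-u$ are exactly the chains of $\mathcal H$ that avoid $u$.

The *persistence diagram* $PD_j(\mathcal H,f)$ lists the births and deaths in the sequence
$$H_j(\mathcal H_0)\to H_j(\mathcal H_1)\to\dots\to H_j(\mathcal H_m),\tag{1}$$
where each map sends the class of a cycle to the class of the same cycle. The diagram depends only on the isomorphism type of this sequence [13]. Since maps induced by inclusions commute, deleting $u$ preserves $PD_j$ whenever every inclusion $\mathcal H_i-u\subset\mathcal H_i$ induces an isomorphism on $H_j$.

## 4 CoralTDA and Vertices of Low Degree

The *$k$-core* $\mathcal G^k$ is what remains of $\mathcal G$ after vertices of current degree less than $k$ are deleted, one at a time, for as long as possible. It is therefore enough to understand one deletion.

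### 4.1 Relation between $\mathcal H$ and $\mathcal H-u$

**Lemma 1.** *Let $j\ge1$, and let $u$ have degree at most $j$ in a graph $\mathcal H$. Then*
$$B_j(\mathcal H-u)=B_j(\mathcal H)\qquad\text{and}\qquad Z_j(\mathcal H-u)=Z_j(\mathcal H).$$

*Proof.* A simplex containing $u$ is a subset of $N(u)$, which has at most $j+1$ elements. So no $(j+1)$-simplex contains $u$, which gives the first equality, and at most one $j$-simplex does. If none does, we are done. Otherwise call it $\sigma$, and write a $j$-cycle as $z=\lambda\sigma+b$ with $b$ avoiding $u$. Then $\lambda\,\partial\sigma=-\partial b$ avoids $u$. But $\partial\sigma$ has a term containing $u$, because $j\ge1$. Hence $\lambda=0$, and $z$ avoids $u$. $\square$

### 4.2 Reduction to the Core

**Theorem 2** (CoralTDA, [1, Theorem 2]). *Let $\mathcal G$ be a graph, let $f:\mathcal V\to\mathbb R$, and let $j\ge k\ge0$. If $j=0$, assume that $\mathcal G$ has no isolated vertex. Then*
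$$PD_j(\mathcal G,f)=PD_j(\mathcal G^{k+1},f).$$

*Outline of the proof:* Apply Lemma 1 to each deleted vertex at each threshold. Appendix A.1 writes this out.

**Remark 3** [Hypotheses]. The statement in [1] is for connected graphs. Theorem 2 contains every case of it except $j=k=0$ for the one-vertex graph. That case must be excluded, since the graph has one component and its $1$-core is empty.

**Remark 4** [Cores and Sublevel Graphs]. The proof in [1] uses the identity $(\mathcal G^k)_i=(\mathcal G_i)^k$, which can fail. For a triangle with vertex values and thresholds $0,1,2$, the graph $(\mathcal G^2)_1$ is an edge, while $(\mathcal G_1)^2$ is empty. That step can be repaired with the inclusions $(\mathcal G_i)^k\subset(\mathcal G^k)_i\subset\mathcal G_i$. Our proof has no such step, because it never forms the core of a sublevel graph.

If we preserve only the homology, and allow the cycles themselves to change, more vertices can be deleted.

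**Theorem 5** (Optimal Core). *For every graph $\mathcal G$, every $f:\mathcal V\to\mathbb R$ and all $j\ge k\ge1$,*
$$PD_j(\mathcal G,f)=PD_j(\mathcal G^{2k},f).$$
*For each $k\geq 1$, the statement becomes false if $2k$ is replaced by $2k+1$.*

*Outline of the proof:* If $u$ has fewer than $2j$ neighbors, the part of a $j$-cycle that contains $u$ can be rerouted through these neighbors. The same holds for chains that fill cycles of $\mathcal G-u$. Cross-polytopes show optimality. The proof is in Appendix A.3.

## 5 PrunIT and Dominated Vertices

**Definition 6.** A vertex $u$ is *dominated* by a vertex $v\ne u$ if $N(u)\subset N(v)$.

For a vertex $v$, put $v\cdot[v_0,\dots,v_j]=[v,v_0,\dots,v_j]$ and extend linearly. A symbol with a repeated vertex is zero, and products are formed in the full simplex on $\mathcal V$. To cover dimension $0$, let $\partial$ send each vertex to the empty simplex $[\,]$, and put $v\cdot[\,]=[v]$. We still have $\partial\partial=0$, and every chain $a$ satisfies the *cone formula*
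$$\partial(v\cdot a)=a-v\cdot\partial a.\tag{2}$$
For a simplex not containing $v$, this is the definition of $\partial$. For a simplex containing $v$, both sides are zero.

**Lemma 7.** *If $u$ is dominated by $v$ in $\mathcal H$, then inclusion induces an isomorphism $H_j(\mathcal H-u)\to H_j(\mathcal H)$ for every $j\ge0$.*

*Proof.* Let $c$ be a chain of $\mathcal H$ whose boundary avoids $u$. Write $c=a+b$, where $a$ collects the terms containing $u$. Then $\partial a=\partial c-\partial b$ avoids $u$. The simplices of $a$ lie in $N(u)\subset N(v)$, so $v\cdot a$ is a chain of $\mathcal H$. By (2), the chain
$$c'=c-\partial(v\cdot a)=b+v\cdot\partial a$$
of $\mathcal H$ avoids $u$. Taking $c$ to be a $j$-cycle proves surjectivity. If a $j$-cycle of $\mathcal H-u$ equals $\partial c$, then it also equals $\partial c'$, which proves injectivity. $\square$

**Theorem 8** (PrunIT, [1, Theorem 7]). *Suppose that $v$ dominates $u$ in $\mathcal G$ and that $f(v)\le f(u)$. Then $PD_j(\mathcal G,f)=PD_j(\mathcal G-u,f)$ for all $j\ge0$.*

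The *power* $\mathcal G^{(n)}$ joins two distinct vertices when their distance in $\mathcal G$ is at most $n$. Let $\widehat{PD}_j(\mathcal G)$ be the diagram of the clique complexes of $\mathcal G^{(0)}\subset\mathcal G^{(1)}\subset\cdots$.

**Theorem 9** (Power Filtration, [1, Theorem 10]). *If $u$ is dominated in $\mathcal G$, then $\widehat{PD}_j(\mathcal G)=\widehat{PD}_j(\mathcal G-u)$ for all $j\ge1$.*

*Outline of the proofs:* As in [1], domination passes to the graphs of the filtration. Lemma 7 then applies. See Appendix A.2.

### Combining the Reductions

None of these results requires connectedness. To compute $PD_j(\mathcal G,f)$ for $j\ge1$, one may therefore alternate freely between passing to the $2j$-core and deleting a vertex as in Theorem 8. Degrees and domination are tested in the current graph.

## 6 Comparison and Discussion

The table shows what becomes of each step in the original proof of CoralTDA.

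| Step in [1, Appendix C.1] | In this paper |
|---|---|
| Match faces throughout an arbitrary cycle to bound the degrees inside its support | One coefficient is shown to vanish |
| Show by induction on the core index that the support survives | Lemma 1 is repeated once per deletion |
| Relate cores of sublevel graphs to sublevel graphs of the core | Not needed |
| Repeat the argument for $j>k$ | Not needed |

There is also a standard route through links. The link of a vertex of degree at most $j$ has at most $j$ vertices. One shows that its reduced homology vanishes in dimensions $j-1$ and $j$, notes that the closed star is acyclic, and applies the Mayer–Vietoris sequence. The first of these steps already amounts to the calculation in Lemma 1. Performing that calculation on the original chains makes the other steps unnecessary. It also gives equality of the cycle and boundary spaces, which is stronger than an isomorphism of their quotients.

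## 7 Conclusion

CoralTDA holds because a vertex of degree at most $j$, with $j\geq1$, occurs in no $j$-cycle and no $(j+1)$-simplex. PrunIT holds because one cone moves a cycle, or a filling, off a dominated vertex. Both statements concern a single vertex and can be checked from the boundary formula.

## Appendix A: Proofs of the Theorems

### A.1 Proof of CoralTDA

*Proof of Theorem 2.* If $j=0$, then $k=0$ and $\mathcal G^1=\mathcal G$ by assumption.

Let $j\ge1$. Each step from $\mathcal G$ to $\mathcal G^{k+1}$ deletes a vertex $u$ of degree at most $k\le j$ from the current graph $\mathcal H$. In each subgraph $\mathcal H_i$, the vertex $u$ is absent or has degree at most $j$. By Lemma 1, the deletion changes neither $Z_j(\mathcal H_i)$ nor $B_j(\mathcal H_i)$. So no step changes the sequence (1), and hence no step changes its diagram. $\square$

### A.2 Proofs of PrunIT

*Proof of Theorem 8.* If $u\notin\mathcal G_i$, then $\mathcal G_i-u=\mathcal G_i$. If $u\in\mathcal G_i$, then $v\in\mathcal G_i$ because $f(v)\le f(u)$. Since $\mathcal G_i$ is an induced subgraph, $v$ dominates $u$ there, and Lemma 7 applies. So every inclusion $\mathcal G_i-u\subset\mathcal G_i$ induces an isomorphism on $H_j$. $\square$

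*Proof of Theorem 9.* Let $v$ dominate $u$. For $n=0$ there are no edges, so $H_j$ vanishes for both graphs. Let $n\ge1$. Replacing $u$ by $v$ in a path of $\mathcal G$, and dropping consecutive repetitions, gives a walk in $\mathcal G-u$ that is no longer.

For paths between vertices other than $u$, this shows that $(\mathcal G-u)^{(n)}=\mathcal G^{(n)}-u$. For paths ending at $u$, it shows that every $x\ne u$ within distance $n$ of $u$ is within distance $n$ of $v$. As $u$ and $v$ are adjacent, $v$ dominates $u$ in $\mathcal G^{(n)}$. By Lemma 7, the inclusion $(\mathcal G-u)^{(n)}\subset\mathcal G^{(n)}$ induces an isomorphism on $H_j$. Hence the diagrams agree. $\square$

### A.3 Proof of the Optimal Core Theorem

The following lemma adapts [8, Lemmas 5.2 and 5.3] so that it applies to fillings as well as cycles.

**Lemma 10.** *Let $p\ge0$, and let $u$ have degree less than $2p$ in $\mathcal H$. If $c\in C_p(\mathcal H)$ and $\partial c$ avoids $u$, then some chain in $c+B_p(\mathcal H)$ avoids $u$.*

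*Proof.* We use induction on $p$, the case $p=0$ being vacuous. Let $p\ge1$, and let $\mathcal L$ be the graph induced by the neighbors of $u$, excluding $u$. If $\mathcal L$ is empty, then $c$ already avoids $u$. Otherwise write $c=u\cdot a+b$, where $a\in C_{p-1}(\mathcal L)$ and $b$ avoids $u$. By (2),
$$\partial c=a-u\cdot\partial a+\partial b.$$
This chain avoids $u$, so $\partial a=0$.

Fix a vertex $w$ of $\mathcal L$. A vertex of $\mathcal L$ outside $N(w)$ has degree at most $\deg u-2<2(p-1)$ in every subgraph of $\mathcal L$ containing it. Delete these vertices one at a time, applying the induction hypothesis to the current chain in the current graph. The boundary of the chain remains zero throughout. We obtain $a'\in a+B_{p-1}(\mathcal L)$ with all its vertices in $N(w)$.

Now $w\cdot a'$ is a chain of $\mathcal L$, and $a'=\partial(w\cdot a')$ by (2). Hence $a=\partial e$ for some $e\in C_p(\mathcal L)$. Then $u\cdot e$ is a chain of $\mathcal H$, and $c+\partial(u\cdot e)=b+e$ avoids $u$. $\square$

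*Proof of Theorem 5.* Each step from $\mathcal G$ to $\mathcal G^{2k}$ deletes a vertex $u$ of degree less than $2k\le2j$ from the current graph $\mathcal H$. The same bound holds in every $\mathcal H_i$ containing $u$. Lemma 10 with $p=j$ shows that $H_j(\mathcal H_i-u)\to H_j(\mathcal H_i)$ is surjective. With $p=j+1$, it shows that a $j$-cycle of $\mathcal H_i-u$ that bounds in $\mathcal H_i$ also bounds in $\mathcal H_i-u$. So the map is an isomorphism, and each step preserves $PD_j$.

For optimality, take the complete $(k+1)$-partite graph with two vertices in each part, and let $f$ be constant. This graph is connected and $2k$-regular, so its $(2k+1)$-core is empty. Its clique complex is the boundary of the $(k+1)$-dimensional cross-polytope. This is a $k$-sphere, so $PD_k$ of the graph is nonempty. $\square$
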